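# Reinforcement Learning for Constrained and Multi-Objective Markov Decision Processes with One Observed Objective per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies constrained and multi-objective Markov decision processes in which the learner has no model, has no simulator, and sees only one of the $J$ reward functions in each episode. This is the information revealed by one play of a Markov-Bandit game, as introduced by Gattami, Bai and Aggarwal. We give a model-free algorithm for which, with high probability, the stationary policy played in *every* episode $k$ is within $\widetilde O\big(\tau^4\sqrt{(|S||A|+J)/k}\big)$ of the max-min value, where $\tau$ bounds the expected episode length. The dependence on $|S|$, $|A|$, $J$ and $k$ is optimal up to logarithms. Any fixed schedule for observing the objectives pays the product $|S||A|J$ in place of the sum. The algorithm stores $O((|S||A|+J)\log k)$ numbers, so it learns neither the transition kernel nor the table of rewards. We apply it to constrained problems with discounted rewards and with expected average rewards.

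## 1 Introduction

### 1.1 Motivation

A controller in a network or a recommender system usually has to meet many requirements at once. Informally, given reward functions $r^1,\dots,r^J$, it must find a stationary policy such that

$$\mathbf E\sum_{i\ge0}\gamma^i r^j(s_i,a_i)\ge0\quad\text{for all }j,\tag{1}$$

or, for average rewards,

$$\lim_{N\to\infty}\frac1N\,\mathbf E\sum_{i<N}r^j(s_i,a_i)\ge0\quad\text{for all }j.\tag{2}$$

Gattami, Bai and Aggarwal (2019) recast these problems as *Markov-Bandit games*. The agent picks a policy, and an opponent picks one index $j$ and holds it fixed. Their aim was a model-free method that learns by acting, consults one reward function at a time, and converges to an optimal stationary policy. Three examples show what this involves.

**Example 1 (One objective at a time).** A service must satisfy $J$ groups of users, and each session can be rated by only one group. Estimating every $r^j(s,a)$ means estimating $|S||A|J$ numbers. A policy has only $|S||A|$ entries, and only $J$ values have to be checked.

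**Example 2 (Averages hide violations).** One state has two actions, with reward vectors $(1,-1)$ and $(-1,1)$. A learner that alternates between them from episode to episode is optimal on average. It violates a requirement in every episode.

**Example 3 (States cannot be treated separately).** The process starts in one of two equally likely states and stops after one step. The first state offers the reward vectors $(0,0)$ and $(1,-1)$. The second offers only $(-1,1)$. Taking the max-min of the action values state by state selects $(0,0)$, and the worse objective then has value $-1/2$. The other action makes both values $0$.

We ask whether the policy actually played can approach optimality at the best statistical rate, at a cost governed by $|S||A|+J$. We show that it can.

### 1.2 Previous Work

Altman (1999) develops the theory for known models. Gattami, Bai and Aggarwal (2019) propose a $Q$-learning rule on a table of size $|S||A|J$ and state asymptotic guarantees, without rates, under visitation assumptions. Their policy is extracted by a statewise max-min, which meets the difficulty in Example 3. We use their formulation but none of their convergence results.

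Most later work lets the learner see all reward components. Near-optimal sample bounds for a final output are known with a simulator (Vaswani et al., 2022) and online (Liu et al., 2026). Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2025) bound cumulative violations without cancellation, using model estimates. Last-iterate convergence is studied by Ding et al. (2023), Lu et al. (2026) and, for online model-free learning, Tran et al. (2026). Liu et al. (2024) introduced guarantees that hold for every played policy in single-objective problems.

Additive bounds are known for *averaged* strategies. For matrix games they follow from Grigoriadis and Khachiyan (1995) or Auer et al. (2002). Jin and Sidford (2020) obtain one for constrained MDPs with a simulator. Without a simulator, one can let an adversarial MDP algorithm (Jin et al., 2020; Luo et al., 2021) play against a bandit algorithm. Their bounds give $|S|^2|A|+J$, and only for the mixture of past policies. Fiegel et al. (2025) show that uncoupled bandit players cannot have last iterates converging at rate $k^{-1/2}$. That result does not apply here, because one learner selects both the policy and the objective, and only the policy has to converge.

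### 1.3 Contributions

We determine the optimal rate in $|S|$, $|A|$, $J$ and $k$, up to logarithms, for learning a Markov-Bandit game from its plays. We attain it in every episode, with nearly linear memory and no assumption that states are visited often. To our knowledge, an additive $k^{-1/2}$ guarantee for the played strategy is new even when there is a single state.

The main idea is a loop between optimization and estimation. If all $J$ values of the current policy are known accurately, the next policy can be kept nearly optimal. Nearly optimal iterates move slowly, in squared Hellinger distance, on every time scale. Slow movement in turn makes the $J$ values cheap to track through differences. We close this loop by induction.

Several ingredients are borrowed:

- The two-sequence update follows the prox-method of Nemirovski (2004) and its stochastic form in Carmon et al. (2019).
- Carmon et al. (2024) maintain matrix-vector products along a slowly moving sequence using reference points at several scales.
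- Comparing an iterate with earlier iterates is the device of Shamir and Zhang (2013). Harvey et al. (2019) give a high-probability form.
- The exploration bonus combines the dilation of Luo et al. (2021) with the optimism of Brafman and Tennenholtz (2002).

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $[J]$ | $\{1,\dots,J\}$ |
| $x=(s,a)$ | a state-action pair; $\pi(x)=\pi(a\mid s)$ |
| $D$ | $\lvert S\rvert\lvert A\rvert+J$ |
| $(\pi y)(s)$ | $\sum_a\pi(a\mid s)\,y(s,a)$ |
| $(Pv)(x)$ | $\sum_{s'}P(s'\mid x)\,v(s')$ |
| $\ell$ | the length of an episode $x_0,\dots,x_{\ell-1}$ |
| $L_\pi$ | $\prod_{i<\ell}\pi(x_i)$ |
| $O(\cdot)$ | hides absolute constants only |

### 1.5 Outline

Section 2 defines the problem. Section 3 states the main theorems and the algorithm. Section 4 treats constrained MDPs, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Problem Formulation

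Let $S$ and $A$ be finite. An episode starts from a distribution $\rho$. After the pair $x$, it moves to $s'$ with probability $P(s'\mid x)$, and it ends with the remaining probability. The mean rewards are $R(x,j)\in[-1,1]$ for $j\in[J]$. The learner does not know $\rho$, $P$ or $R$.

**Assumption 1 (Termination).** The learner knows an integer $\tau$ and a function $T:S\to[1,\tau]$ such that $T(s)\ge1+(PT)(s,a)$ for all $(s,a)$.

For a discounted problem $T$ is constant. For a finite horizon it is the number of remaining steps. The assumption gives $\mathbf E\ell\le\tau$ from every initial pair and under every policy.

**Assumption 2 (Feedback).** Before episode $k$ the learner chooses a stationary policy $\pi^{(k)}$ and one objective $o\in[J]$. It observes the path and one reward in $[-1,1]$ per step. Given the path, the law of these rewards depends only on the path and on $o$, and the reward at step $i$ has mean $R(x_i,o)$.

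Let $q^\pi(x)$ and $q^\pi(s)$ be the expected numbers of visits to $x$ and $s$ in an episode. Define

$$V_j(\pi)=\sum_xq^\pi(x)R(x,j),\qquad f(\pi)=\min_jV_j(\pi),\qquad \Delta(\pi)=\max_{\pi'}f(\pi')-f(\pi).$$

The vectors $q^\pi$ of stationary policies form a compact convex set, and history-dependent policies add no new ones (Altman, 1999). We fix a stationary maximizer $\pi^\star$ of $f$.

## 3 Reinforcement Learning for Zero-Sum Markov-Bandit Games

### 3.1 Optimal Rate

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $k\ge1$,*

$$\Delta(\pi^{(k)})\le\varepsilon_k:=C\,\tau^4\sqrt{\frac{|S||A|+J}{k}}\;\log^{15}\frac{2D\tau k}{\delta},$$

*where $C$ is an absolute constant. Up to episode $k$ it stores $O(D\log 2k)$ real numbers.*

On this event every limit point of the played policies is optimal. Also $\sum_{k\le K}\Delta(\pi^{(k)})=\widetilde O(\tau^4\sqrt{DK})$, and no cancellation occurs in this sum. We have not optimized the powers of $\tau$ or of the logarithm. The remaining factor cannot be improved, even by a learner that is judged only on a final output.

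**Theorem 2.** *Let $|A|\ge2$ and $k\ge D$. For every learner that outputs a policy $\hat\pi$ after $k$ episodes, there is a game with $\tau=1$ in which*

$$\mathbf E\,\Delta(\hat\pi)\ge\frac1{32}\sqrt{\frac{|S||A|+J}{k}}.$$

*If the sequence of observed objectives is fixed in advance and $k\ge|S||A|J$, the right side can be replaced by $\frac1{16}\sqrt{|S||A|J/k}$.*

### 3.2 The Algorithm

The algorithm runs in stages $t=1,2,\dots$. It keeps a policy $\pi_t$, which it plays, and a nearby *reference policy* $z_t$. Both start uniform. For a large absolute constant $C_0$, stage $t$ uses

$$\Lambda=\Big\lceil C_0\log\frac{2D\tau t}{\delta}\Big\rceil,\quad H=\tau\Lambda,\quad\beta=H^{-3},\quad\alpha=\frac\beta\Lambda,\quad n=Dt\Lambda^{12}.$$

We attach the subscript $t$ to these parameters when needed.

A *probe* with a distribution $\lambda$ on $[J]$ is the following experiment. Draw $o\sim\lambda$, play one episode with $(\pi_t,o)$, and draw $i$ uniformly from $\{0,\dots,H-1\}$. If $i<\ell\le H$, then with probability $L_{z_t}/(2L_{\pi_t})$ return the pair $x_i$ and the sum $G$ of the rewards from step $i$ on. In all other cases the probe is *blank*. Inequality (6) below shows that this probability is at most one.

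**Algorithm 1 (stage $t$, with $z=z_t$).**

**Step 1 (Track the values).** Let $m$ be the largest power of two dividing $t$, and let $p=t-m$. If $p=0$, read $\pi_p=\pi_t$, $L_{z_p}=0$ and $c_p=0$. For each $j$, play $\lceil mn/J\rceil$ episodes with objective $j$, choosing $\pi_t$ or $\pi_p$ by a fair coin each time. Let $c_t(j)$ be $c_p(j)$ plus the average of

$$1\{\ell\le H\}\cdot(\text{total reward})\cdot\frac{L_{z_t}-L_{z_p}}{(L_{\pi_t}+L_{\pi_p})/2}.\tag{3}$$

**Step 2 (Solve a local game).** Let $\Theta=\{\theta\in\mathbb R^{S\times A}:z\theta=0,\ \|\theta\|_\infty\le2\beta\tau\}$. For $i=1,\dots,n$, set

$$\theta_i=\arg\max_{\theta\in\Theta}\Big(\sum_{i'<i}\varphi_{i'}(\theta)-\sum_x\frac{\theta(x)^2}{2\beta}\Big),\qquad \lambda_i(j)\propto\exp\Big(-\frac{i\,c_t(j)+\sum_{i'<i}g_{i'}(j)}{J\Lambda}\Big),$$

and make two probes.

- A probe with $\lambda_i$ returns $(x,G)$ and defines $\varphi_i(\theta)=G\theta(x)-\theta(x)^2/(2\beta)$.
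- A probe with the uniform distribution draws $o$, returns $(x',G')$, and defines $g_i(j)=2HJ\,G'\theta_i(x')1\{j=o\}$.

A blank probe gives $\varphi_i=0$ or $g_i=0$. Let $\lambda$ and $\bar\theta$ be the averages of the $\lambda_i$ and the $\theta_i$. Put $\pi_{t+1}(x)=z(x)(1+\bar\theta(x))$.

**Step 3 (Build a bonus).** Make $n$ probes with $\lambda$. Let $N(x)$ count those that return $x$. Let $\tilde Q(x)$ be their mean value clipped to $[-\tau,\tau]$, or $0$ if $N(x)=0$. Put

$$\tilde U=\tilde Q-z\tilde Q,\qquad\omega=\min\{1,\Lambda^6/N\},\qquad w=8\alpha\tilde U^2+3\tau\omega,\qquad b=w+zw.$$

Call $x$ *known* if $N(x)>\Lambda^6$. On a path, let $i^*$ be the first index of a pair that is not known, with $i^*=\ell$ if there is none. The *bonus* of the path is

$$\sum_{i<i^*}(1+1/H)^ib(x_i)+1\{i^*<\ell\}\,(1+1/H)^{i^*}\,16\tau T(s_{i^*}).\tag{4}$$

**Step 4 (Move the reference policy).** Make $n$ more probes with $\lambda$, adding to $G$ the bonus of the part of the path that starts at the returned pair. If $x$ is known and is returned at least once, let $\hat Q(x)$ be its mean value. Otherwise let $\hat Q(s,a)=16\tau T(s)$. Put

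$$z_{t+1}(a\mid s)\propto z(a\mid s)\,e^{\alpha\hat Q(s,a)}.$$

In Step 1, $c_t$ estimates all $J$ values of $z_t$. Step 2 finds a mixture of objectives that certifies the quality of $\pi_{t+1}$. Steps 3 and 4 take an optimistic mirror ascent step for that mixture. A triple $(z_p,\pi_p,c_p)$ has to be kept only while $p$ can be obtained from $t$ by zeroing trailing binary digits. Episodes can be processed as they are observed. This gives the memory bound in Theorem 1.

## 4 Reinforcement Learning for Constrained Markov Decision Processes### 4.1 Discounted Rewards

Consider an MDP with discount factor $\gamma$ and rewards $r^0,r^1,\dots,r^J$ in $[-1,1]$. After each step, the learner restarts from the initial distribution with probability $1-\gamma$. Then $V_j$ is the expected discounted reward, and Assumption 1 holds with $T\equiv\tau=\lceil1/(1-\gamma)\rceil$. Below, $\varepsilon_k$ is taken with $J+1$ objectives.

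**Theorem 3.** *Each of the following is achieved, with probability at least $1-\delta$ and for all $k$, by a learner that observes at most one reward function per episode.*

*(i) If (1) is feasible, then $V_j(\pi^{(k)})\ge-\varepsilon_k$ for all $j\in[J]$. If (1) is feasible with margin $\zeta$, then $\pi^{(k)}$ satisfies (1) exactly whenever $\varepsilon_k\le\zeta$.*

*(ii) Let $V^\star$ be the maximum of $V_0$ subject to (1), and suppose that (1) is feasible with a known margin $\zeta\in(0,\tau]$. Then*

$$V_0(\pi^{(k)})\ge V^\star-5\tau\varepsilon_k/\zeta,\qquad V_j(\pi^{(k)})\ge-3\varepsilon_k\quad(j\in[J]).$$

*Proof.* Part (i) follows from Theorem 1, because the game has value at least $0$, or at least $\zeta$.

For (ii), put $\eta=\zeta/(4\tau+\zeta)$. Use the objectives $\eta r^0$ and $\eta r^0+(1-\eta)r^j$ for $j\in[J]$. To observe one of them, observe $r^0$ for the whole episode with probability $\eta$. Otherwise observe $r^j$, or report zeros in the case of the first objective. This satisfies Assumption 2.

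Write $v(\pi)=\max_{j\in[J]}(-V_j(\pi))_+$. The new game has $f=\eta(V_0-4\tau v/\zeta)$. Mixing $q^\pi$ with the occupancy of a policy of margin $\zeta$, which gets weight $v/(v+\zeta)$, yields a feasible policy. Hence $V_0\le V^\star+2\tau v/\zeta$, and so $f\le\eta(V^\star-2\tau v/\zeta)$. The value of the game is therefore $\eta V^\star$. Now $\Delta\le\varepsilon_k$ gives $V_0\ge V^\star-\varepsilon_k/\eta$ and $v\le\varepsilon_k\zeta/(2\tau\eta)$. Finally, $1/\eta\le5\tau/\zeta$. ∎

### 4.2 Expected Average Rewards

Suppose that a state $s^*$ is reached from every state under every stationary policy. Then some function $T\ge1$ satisfies

$$T(s)\ge1+\sum_{s'\ne s^*}P(s'\mid s,a)T(s')\quad\text{for all }(s,a).\tag{5}$$

One example is the largest expected time of the next visit to $s^*$. We assume that such a $T$, bounded by $\tau$, is known. For instance, take a queue on $\{0,\dots,M\}$ that grows by at most one per step, and whose drift away from $s^*=0$ is known to be at most $-\eta<0$. Then $T(s)=s/\eta$ for $s\ge1$ and $T(0)=1+1/\eta$ will do.

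**Theorem 4.** *Assume (5), and suppose that a stationary policy satisfies (2). Run Algorithm 1 along one trajectory, without resets, treating the excursions from $s^*$ as episodes. With probability at least $1-\delta$, for every $k$, all $J$ average rewards of the stationary policy $\pi^{(k)}$ are at least $-\varepsilon_k$.*

*Proof.* Let an episode end when the trajectory enters $s^*$. Then (5) is Assumption 1. By the renewal-reward theorem, the $j$th average reward of $\pi$ is $V_j(\pi)/\mathbf E_\pi\ell$. Feasibility thus gives $\max f\ge0$, and Theorem 1 gives $V_j(\pi^{(k)})\ge-\varepsilon_k$. It remains to divide by $\mathbf E\ell\ge1$. ∎

## 5 Conclusions

In a Markov-Bandit game, the size of the decision problem and the number of objectives contribute additively to the cost of learning. This remains true without a simulator, with nearly linear memory, and when every played policy has to be nearly optimal. We leave open the best power of $\tau$, and whether Theorem 4 holds when only $\tau$, and not the function $T$, is known.

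## References

- E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.
- Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
- D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023.
- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
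- A. Gattami, Q. Bai, V. Aggarwal. Reinforcement learning for constrained and multi-objective Markov decision processes. arXiv:1901.08978, 2019.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.
- Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. *ICML*, 2020.
- C. Liu, Y. Li, L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
- J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.
- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
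- H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. *NeurIPS*, 2021.
- A. Müller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. *ICML*, 2024.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. *SIAM J. Optim.*, 2004.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.
- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. *ICLR*, 2025.
- N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.
- S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

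The constants hidden in $O(\cdot)$ do not depend on $C_0$. Since $\Lambda\ge C_0$, a spare factor of $\Lambda$ absorbs any of them. For $t/2\le p\le t$ we have $\Lambda_p\le\Lambda_t\le2\Lambda_p$, and hence $\alpha_t\le\alpha_p\le16\alpha_t$.

**Tails.** From any pair, $\Pr(\ell>2\tau)\le1/2$. Hence $\Pr(\ell>iH)\le2^{-i\lfloor\Lambda/2\rfloor}$ for integers $i\ge1$, and

$$\mathbf E[\ell^2e^{\ell/H};\ \ell>H]=O(H^22^{-\Lambda/2}).$$

We write $\mathrm{neg}$ for any quantity that is $O(H^52^{-\Lambda/2})$. For large $C_0$ we have $n\cdot\mathrm{neg}\le\delta/(32t^2)$.

**Likelihood ratios.** We have $0\le w\le4\tau$ and $0\le b\le8\tau$. Thus the bonus of a path of length at most $H$ is $O(\tau H)$, and $\|\hat Q\|_\infty=O(\tau H)$. The bounds on $\alpha\hat Q$ and $\bar\theta$ show that $z_{t+1}/z_t$ and $\pi_{t+1}/z_t$ are both $\exp(O(1/(\Lambda H)))$ in absolute logarithmic size. Therefore

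$$L_{z_t}\le2L_{\pi_t}\quad\text{and}\quad L_{\pi_{t+1}}\le2L_{z_t}\qquad\text{on paths of length at most }2H_t.\tag{6}$$

**Values and divergences.** Within a stage, write $q=q^z$, $\langle y,y'\rangle=\sum_xq(x)y(x)y'(x)$ and $\|y\|^2=\langle y,y\rangle$. Let $Q_j$ be the action-value function of $z$ for objective $j$, and let $U_j=Q_j-zQ_j$. Then $|Q_j|\le\tau$ and $|U_j|\le2\tau$. The subscript $\lambda$ denotes an average over $j\sim\lambda$. For every policy $\pi$ and every function $v$ on $S$,

$$\sum_xq^\pi(x)(Pv)(x)=\sum_sq^\pi(s)v(s)-\rho\cdot v,\qquad V_j(\pi)-V_j(z)=\sum_xq^\pi(x)U_j(x).\tag{7}$$

The first identity is conservation of flow. The second follows from it with $v=zQ_j$. Put

$$K(\pi,z)=\sum_sq^\pi(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,z(\cdot\mid s)\big).$$

By the chain rule, this is the relative entropy between the two path laws. We use twice that $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')$ for probability vectors.

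**Concentration.** Let $X_i$ be adapted, with $|X_i|\le1/\nu$ for a number $\nu$ fixed in advance. Since $e^y\le1+y+y^2$ for $|y|\le1$, with probability at least $1-2e^{-\Lambda}$,

$$\Big|\sum_i(X_i-\mathbf E_{i-1}X_i)\Big|\le\nu\sum_i\mathbf E_{i-1}X_i^2+\frac\Lambda\nu.\tag{8}$$

If $|X_i|\le M$ and $\sum_i\mathbf E_{i-1}X_i^2\le v$, with $M$ and $v$ fixed in advance, a suitable $\nu$ gives the bound $O(\sqrt{v\Lambda}+M\Lambda)$.

**Ideal probes.** Let $B(x)$ be the expected bonus (4) of an episode of $z$ started with $x$.

**Lemma 1.** *We have $0\le B(s,a)\le16\tau T(s)$ and $B\ge b+(1+1/H)P(zB)$.*

*Proof.* The function $B$ is the least nonnegative function that equals $b+(1+1/H)P(zB)$ on known pairs and $16\tau T$ on the others. By Assumption 1,

$$b+(1+1/H)P(16\tau T)\le8\tau+(1+1/H)\,16\tau(T-1)\le16\tau T.$$

Iterating from zero gives $B\le16\tau T$. The same display then gives the required inequality on pairs that are not known. ∎

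An *ideal probe* draws $o\sim\lambda$ and independently returns $x$ with probability $d(x)=q(x)/(2H)$. Its value $G$ satisfies:

- in Steps 2 and 3, $\mathbf E[G\mid x,o]=Q_o(x)$ and $|G|\le2H$;
- in Step 4, $\mathbf E[G\mid x,o]=Q_o(x)+B(x)$ and $|G|=O(\tau H)$.

**Lemma 2.** *Each probe is within total variation distance $\mathrm{neg}$ of an ideal probe.*

*Proof.* Fix $o$, and let $G_i$ be the value computed from step $i$ on. A nonblank output has the law

$$\frac1{2H}\sum_{i\ge0}\Pr_z\big(i<\ell\le H,\ (x_i,G_i)\in\cdot\big).$$

Removing the restriction $\ell\le H$ changes this measure by $\mathrm{neg}$. It makes the probability of $x$ and the conditional mean of $G$ exact.

Next set $G$ to zero whenever the remaining path is longer than $H$. This changes the law and the conditional mean by $\mathrm{neg}$. Now both $|G|$ and the absolute value of the target mean are at most $M$, where $M=H$, or $M=O(\tau H)$ in Step 4. Replacing $G$ by $2M$ or $-2M$ with conditional probability $\mathrm{neg}$ restores the mean. ∎

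A stage has $4n$ probes. So the algorithm can be coupled with one that uses ideal probes, and the two agree forever with probability at least $1-\delta/4$. We analyze the ideal version, for which (6) also holds.

The proof uses $O(D+t)$ concentration events in stage $t$, each failing with probability $O(e^{-\Lambda_t})$, and one further event failing with probability $e^{-\Lambda_1}$. All of them hold together with probability at least $1-\delta/2$. We work on their intersection. In particular, by (8), the number $N(x)$ of times that $x$ is returned in any of our groups of $n$ probes satisfies

$$|N(x)-nd(x)|\le nd(x)/4+4\Lambda.\tag{9}$$

### A.2 The Local Game

Define

$$\mathrm{err}_t=\max_j|c_t(j)-V_j(z_t)|,\qquad\kappa_t=K(\pi_{t+1},z_t).$$

**Lemma 3.** *The output of Step 2 satisfies*

$$V_\lambda(z)+\frac\beta4\|U_\lambda\|^2+\frac{\kappa_t}{16\beta}\le f(\pi_{t+1})+2\,\mathrm{err}_t+\frac1t.$$

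*Proof.* For $\theta\in\Theta$ we have $\langle Q_j,\theta\rangle=\langle U_j,\theta\rangle$. Also $\beta U_\lambda\in\Theta$.

*The maximizing player.* Suppose that $\varphi_i$ concerns the pair $x$, and that this is its $N$th occurrence. On $\Theta$, the function $\varphi_i$ is $4H$-Lipschitz in $\theta(x)$. Put $y=|\theta_{i+1}(x)-\theta_i(x)|$. Optimality of $\theta_i$ and $\theta_{i+1}$, with strong concavity, gives

$$\frac{Ny^2}{2\beta}\le\varphi_i(\theta_{i+1})-\varphi_i(\theta_i)\le4Hy.$$

Thus the middle term is at most $32\beta H^2/N$. By the be-the-leader inequality, the regret against any $\theta\in\Theta$ is at most the sum of these terms plus $\sum_x\theta(x)^2/(2\beta)$. This is $O(\beta H^2D\Lambda)$. Since $\beta H^3=1$,

$$2H\sum_i\varphi_i(\beta U_\lambda)\le2H\sum_i\varphi_i(\theta_i)+O(D\Lambda).\tag{10}$$

We have $2H\,\mathbf E_{i-1}\varphi_i(\theta_i)=\langle U_{\lambda_i},\theta_i\rangle-\|\theta_i\|^2/(2\beta)$ and $2H\,\mathbf E_{i-1}\varphi_i(\theta_i)^2\le9H^2\|\theta_i\|^2$. So (8) with $\nu=H/72$ gives

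$$2H\sum_i\varphi_i(\theta_i)\le\sum_i\Big(\langle U_{\lambda_i},\theta_i\rangle-\frac{3\|\theta_i\|^2}{8\beta}\Big)+O(\Lambda).\tag{11}$$

For each $x$, the values returned with $x$ by the first probes sum to $nd(x)Q_\lambda(x)+O(H\sqrt{nd(x)\Lambda}+H\Lambda)$. Together with (9), this yields

$$2H\sum_i\varphi_i(\beta U_\lambda)\ge\frac38n\beta\|U_\lambda\|^2-2H\beta\sum_xO\Big(H|U_\lambda(x)|\sqrt{nd(x)\Lambda}+H^2\Lambda\Big).$$

Each summand is at most $nd(x)U_\lambda(x)^2/8+O(H^2\Lambda)$. Combining this with (10) and (11),

$$\frac{n\beta}4\|U_\lambda\|^2\le\sum_i\Big(\langle U_{\lambda_i},\theta_i\rangle-\frac{3\|\theta_i\|^2}{8\beta}\Big)+O(D\Lambda).\tag{12}$$

*The minimizing player.* Put $\nu=1/(J\Lambda)$. We have

$$|g_i(j)|\le8J,\qquad\mathbf E_{i-1}g_i(j)=\langle U_j,\theta_i\rangle,\qquad\mathbf E_{i-1}g_i(j)^2\le8J\|\theta_i\|^2/\beta.$$

Let $\Phi_i=\log\sum_j\exp\big(-\nu(ic_t(j)+\sum_{i'\le i}g_{i'}(j))\big)$. Then

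$$\Phi_i-\Phi_{i-1}=\log(\lambda_i\cdot e^{-\nu g_i})-\log(\lambda_i\cdot e^{\nu c_t})\le-\nu\lambda_i\cdot(g_i+c_t)+\nu^2\lambda_i\cdot g_i^2.$$

Summing over $i$ gives, for every $j$,

$$n\lambda\cdot c_t\le nc_t(j)+\sum_iX_i+\frac{\log J}\nu,\qquad X_i=g_i(j)-\lambda_i\cdot g_i+\nu\lambda_i\cdot g_i^2.$$

Here $|X_i|\le24J$ and $\mathbf E_{i-1}X_i^2\le80J\|\theta_i\|^2/\beta$. By (8),

$$n\lambda\cdot c_t\le nc_t(j)+\sum_i\Big(\langle U_j-U_{\lambda_i},\theta_i\rangle+\frac{\|\theta_i\|^2}{8\beta}\Big)+O(J\Lambda^2).$$

Add (12), divide by $n$, and use convexity of the squared norm. For every $j$ we get

$$V_\lambda(z)+\frac\beta4\|U_\lambda\|^2+\frac{\|\bar\theta\|^2}{4\beta}\le V_j(z)+\langle U_j,\bar\theta\rangle+2\,\mathrm{err}_t+O(D\Lambda^2/n).\tag{13}$$

*Removing the linearization.* Let $F=\sum_iR(x_i,j)$ along an episode. Then

$$V_j(\pi_{t+1})=\mathbf E_z\Big[F\prod_i(1+\bar\theta(x_i))\Big],\qquad\langle U_j,\bar\theta\rangle=\mathbf E_z\Big[F\sum_i\bar\theta(x_i)\Big].$$

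The second identity uses $z\bar\theta=0$. When $\ell\le H$, we have $|F|\le H$, and the product differs from $1+\sum_i\bar\theta(x_i)$ by at most $H\sum_i\bar\theta(x_i)^2$. Longer episodes contribute $\mathrm{neg}$. Hence

$$V_j(\pi_{t+1})\ge V_j(z)+\langle U_j,\bar\theta\rangle-H^2\|\bar\theta\|^2-\mathrm{neg}.$$

Bounding relative entropy by the $\chi^2$ divergence at each state, and using (6), gives $\kappa_t\le2\|\bar\theta\|^2+O(H^22^{-\Lambda/2})$. Substitute both estimates into (13), use $H^2\le1/(8\beta)$, and minimize over $j$. ∎

### A.3 One Update

Let $N'(x)$ be the counts in Step 4. For known pairs with $N'(x)\ge1$, put $\xi=\hat Q-Q_\lambda-B$. Put $\xi=0$ elsewhere. For a policy $\pi$, define

$$X_t(\pi)=-\alpha\sum_sq^\pi(s)\big((\pi-z)\xi\big)(s),\qquad W_t(\pi)=\alpha\tau\sum_sq^\pi(s)\big((\pi+z)\omega\big)(s).$$

The quantity that we shall control is

$$e_t=\Delta(\pi_{t+1})+\frac{\kappa_t}{16\beta_t}\ge0.$$

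**Lemma 4.** *For every policy $\pi$,*

$$K(\pi,z_{t+1})\le K(\pi,z_t)-\alpha\big(e_t-\Delta(\pi)\big)+2\alpha\Big(\mathrm{err}_t+\frac{\tau^3}t\Big)+X_t(\pi)-W_t(\pi).\tag{14}$$

*Proof.* Write $Q=Q_\lambda$ and $U=U_\lambda$. By (9), $N'\ge N/2$ on known pairs. Hoeffding's inequality, applied conditionally on the returned pairs, gives

$$(\tilde Q-Q)^2\le4\tau^2\omega,\qquad\xi^2\le\tau^4\omega.$$

Put $\chi=-Q$ on pairs that are not known and $\chi=0$ elsewhere, so that $|\chi|\le\tau\omega$. Then

$$y:=\hat Q-zQ=U+B+\xi+\chi,\qquad\alpha|y|\le1.$$

At each state, the relative entropy from $\pi$ to the reference policy changes by

$$-\alpha\,\pi y+\log(ze^{\alpha y})\le-\alpha(\pi-z)y+4\alpha^2z(U^2+B^2+\xi^2+\chi^2).$$

A variance is at most a second moment, so $zU^2\le2z\tilde U^2+8\tau^2z\omega$. With Lemma 1 and $\alpha=\tau^{-3}\Lambda^{-4}$, this gives

$$4\alpha zB^2\le\frac{zB}H,\qquad4\alpha z(U^2+\xi^2+\chi^2)\le8\alpha z\tilde U^2+\tau z\omega,\qquad|(\pi-z)\chi|\le\tau(\pi+z)\omega.$$

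The last two right sides add up to at most $(\pi+z)w-\tau(\pi+z)\omega$.

Now sum over states with the weights $q^\pi(s)$. By (7), the term with $U$ gives $-\alpha(V_\lambda(\pi)-V_\lambda(z))$. By Lemma 1 and (7), and because $\pi b=(\pi+z)w$,

$$\sum_sq^\pi(s)\big(\pi B-(1+1/H)zB\big)\ge\sum_sq^\pi(s)(\pi+z)w-2\rho\cdot zB.$$

The terms with $w$ cancel, and we obtain

$$K(\pi,z_{t+1})\le K(\pi,z)-\alpha\big(V_\lambda(\pi)-V_\lambda(z)\big)+2\alpha\,\rho\cdot zB+X_t(\pi)-W_t(\pi).\tag{15}$$

The number $\rho\cdot zB$ is the expected bonus of an episode of $z$. Splitting at $\ell\le H$,

$$\rho\cdot zB\le e\sum_xq(x)\big(b(x)+16\tau^2\omega(x)\big)+\mathrm{neg}=O\Big(\alpha\|U\|^2+\tau^2\sum_xq(x)\omega(x)\Big)+\mathrm{neg}.$$

Here we used $\|\tilde U\|^2\le2\|U\|^2+8\tau^2\sum_xq(x)\omega(x)$. By (9), $q(x)\omega(x)=O(H\Lambda^6/n)$ for each $x$. Therefore

$$2\rho\cdot zB\le\frac\beta4\|U\|^2+\frac{\tau^3}t.$$

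Insert this into (15), and use Lemma 3 and $V_\lambda(\pi)\ge f(\pi)$. ∎

The noise in (14) is small when $\pi$ is close to $z$.

**Lemma 5.** *Let $\pi$ be determined before Step 4. Conditionally on the past and on the pairs returned in Step 4, $\mathbf Ee^{\nu X_t(\pi)}\le e^{\nu^2\sigma_t^2/2}$ for all $\nu$. When (9) holds,*

$$\sigma_t^2=O(\Lambda^{-8})\,K(\pi,z_t)\,W_t(\pi).$$

*Proof.* Under this conditioning, the returned values are independent, have the correct means, and are $O(\tau H)$. Hoeffding's lemma gives the first claim with

$$\sigma_t^2=O(\alpha^2\tau^2H^2)\sum_x\frac{q^\pi(s)^2(\pi(x)-z(x))^2}{N'(x)},$$

where the sum is over known pairs with $N'(x)\ge1$. For each pair,

$$q^\pi(s)(\pi(x)-z(x))^2\le2q^\pi(s)\big(\sqrt{\pi(x)}-\sqrt{z(x)}\big)^2(\pi(x)+z(x))\le2K(\pi,z)(\pi(x)+z(x)).$$

Finally, $1/N'\le2\omega\Lambda^{-6}$ under (9), and $\alpha\tau H^2=\Lambda^{-2}$. ∎

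### A.4 Tracking the Values

Let $\mathsf P_\pi$ be the path law of $\pi$. With $m$ and $p$ as in Step 1, put $h_t=\sum(\sqrt{\mathsf P_{z_t}}-\sqrt{\mathsf P_{z_p}})^2$, where the sum is over paths. Put $h_t=1$ if $p=0$.

**Lemma 6.** *If $h_u=O(m_u\tau\Lambda_u^6/u)$ for all $u\le t$, then $\mathrm{err}_t\le\tau^3/t$.*

*Proof.* The mean of (3) is $V_j(z_t)-V_j(z_p)$ up to $\mathrm{neg}$, where $V_j(z_0)=0$. If $p>0$, then $p>t/2$, so (6) applies to both stages. Thus (3) is bounded by $4H$, and its second moment is at most

$$4H^2\sum\frac{(\mathsf P_{z_t}-\mathsf P_{z_p})^2}{\mathsf P_{z_t}+\mathsf P_{z_p}}\le8H^2h_t.$$

The same bounds hold if $p=0$. By (8), the increment computed in stage $t$ has error

$$O\Big(H\sqrt{\frac{h_t\Lambda J}{mn}}+\frac{H\Lambda J}{mn}\Big)+\mathrm{neg}=O\Big(\frac{\tau^{3/2}}{t\Lambda^{3/2}}\Big).$$

The vector $c_t$ is a sum of at most $\log_2(2t)\le\Lambda$ such increments, all from stages in $(t/2,t]$. ∎

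### A.5 Closing the Loop

For $t/2\le p\le t$, put $y_{p,t}=(t-p+1)\tau\Lambda_t^6/t$.

The policy $\pi_{p+1}$ is determined before Step 4 of stage $p$. So Lemma 5 and the maximal inequality for nonnegative supermartingales supply our last concentration events:

$$\sum_{u=1}^tX_u(\pi^\star)\le\frac1{2\tau}\sum_{u=1}^t\sigma_u^2+\tau\Lambda_1\quad\text{for all }t,\tag{16}$$

$$\sum_{u=p}^tX_u(\pi_{p+1})\le\frac{\Lambda_t^7}{2y_{p,t}}\sum_{u=p}^t\sigma_u^2+\frac{y_{p,t}}{\Lambda_t^6}.\tag{17}$$

In each line, $\sigma_u$ refers to the policy on the left. The first event fails with probability at most $e^{-\Lambda_1}$. The second fails with probability at most $e^{-\Lambda_t}$ for each pair $(p,t)$.

We prove three claims together by induction on $t$:

- **(a)** $K(\pi^\star,z_{t+1})+\sum_{u\le t}\alpha_ue_u\le3\tau\Lambda_1$.
- **(b)** $\alpha_te_t\le\tau\Lambda_t^4/t$.
- **(c)** $K(\pi_{p+1},z_{t+1})\le y_{p,t}$ for $t/2\le p\le t$.

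Assume them for all stages before $t$. Whenever (b) holds at a stage $p$, it gives

$$\kappa_p\le16\Lambda_p\alpha_pe_p\le16\tau\Lambda_p^5/p.\tag{18}$$

*The values are accurate.* Take $u\le t$ with $p=u-m_u>0$. The triangle inequality for the Hellinger distance, (18), and (c) at stage $u-1$ give

$$h_u\le2\kappa_p+2K(\pi_{p+1},z_u)=O(m_u\tau\Lambda_u^6/u).$$

If $p=0$, this bound is immediate. By Lemma 6, $\mathrm{err}_u\le\tau^3/u$ for all $u\le t$. The error term in (14) is therefore at most $4/(u\Lambda_u^4)$. The sum of these numbers over all $u$ is at most $1$.

*Proof of (a).* We have $K(\pi^\star,z_1)\le\tau\log|A|\le\tau\Lambda_1$. By induction, $K(\pi^\star,z_u)\le3\tau\Lambda_1$ for $u\le t$. Lemma 5 then gives $\sigma_u^2/(2\tau)\le W_u(\pi^\star)$. Sum (14) with $\pi=\pi^\star$, and use (16).

*Comparison with an earlier policy.* Let $t/2\le p<t$, and write $\Delta_p=\Delta(\pi_{p+1})$. By (18) and (c), $K(\pi_{p+1},z_u)\le2y_{p,t}$ for $p\le u\le t$. By Lemma 5, the variance terms in (17) are then at most $W_u(\pi_{p+1})$. Summing (14) from $p$ to $t$ gives

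$$K(\pi_{p+1},z_{t+1})+\sum_{u=p}^t\alpha_u(e_u-\Delta_p)\le\kappa_p+\frac{2(t-p+1)\tau}t.\tag{19}$$

Once (b) is known at stage $t$, the same argument applies to $p=t$.

*Proof of (b).* For a power of two $r\le t/2+1$, let $\mu(r)=\min_{t-r<u\le t}e_u$. The largest such $r$ exceeds $t/4$. For that $r$, (a) gives $\alpha_t\mu(r)\le12\tau\Lambda_1/t$.

We claim that, if $r\ge\Lambda_t^2$ and $2r\le t/2+1$, then

$$\alpha_t\mu(r)\le\alpha_t\mu(2r)+4\tau/t.\tag{20}$$

Let $p$ attain $\mu(2r)$. If $p>t-r$, there is nothing to prove. Otherwise $\sum_{u=p}^t\alpha_u\ge r\alpha_t\ge16\beta_p$, and so

$$\kappa_p=16\beta_p(e_p-\Delta_p)\le\sum_{u=p}^t\alpha_u(e_p-\Delta_p).$$

Thus (19) gives $\sum_{u=p}^t\alpha_u(e_u-e_p)\le4r\tau/t$. Every term of this sum is nonnegative. Keeping only the last $r$ terms proves (20).

After at most $\log_2t$ applications of (20), we reach some $r\le2\Lambda_t^2$ with $\alpha_t\mu(r)=O(\tau\Lambda_t/t)$. Let $p$ attain $\mu(r)$. If $p=t$, then (b) follows. Otherwise (19) gives

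$$\alpha_te_t\le(16\Lambda_p+r)\alpha_pe_p+\frac{2r\tau}t=O\Big(\frac{\tau\Lambda_t^3}t\Big),$$

which again proves (b).

*Proof of (c).* By (19), (18) and (b),

$$K(\pi_{p+1},z_{t+1})\le\kappa_p+(t-p+1)\Big(\alpha_pe_p+\frac{2\tau}t\Big)=O\Big(\frac{(t-p+1)\tau\Lambda_t^5}t\Big)\le y_{p,t}.$$

This completes the induction.

*Counting episodes.* By (b), $\Delta(\pi_{t+1})\le\tau^4\Lambda_t^8/t$. Also $\Delta(\pi_1)\le2\tau$. Every policy played in stage $t$ is some $\pi_p$ with $t/2<p\le t$, so its gap is $O(\tau^4\Lambda_t^8/t)$.

Stage $u$ has at most $(4+2m_u)n_u$ episodes, and $\sum_{u\le t}m_u=O(t\log2t)$. If episode $k$ lies in stage $t$, we therefore have $t\le k=O(Dt^2\Lambda_t^{13})$. Hence

$$\Delta(\pi^{(k)})=O\big(\tau^4\Lambda_k^{15}\sqrt{D/k}\big).$$

The total failure probability, including the coupling, is less than $\delta$. ∎

## Appendix B. Proof of Theorem 2

Let $\rho$ be uniform, and let every episode last one step. Rewards take the values $\pm1$. For $\epsilon\le1/4$, the relative entropy from a reward of mean $0$ to one of mean $\pm\epsilon$ is at most $\epsilon^2$.

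*The term $|S||A|$.* Fix $j_0$, and suppose that it is observed in at most $k'$ episodes, where $k'\ge|S||A|$. Give every other objective the constant reward $1$. Put $\epsilon=\frac14\sqrt{|S||A|/k'}$ and $R(s,a,j_0)=\epsilon1\{a=a_s\}$, where the $a_s$ are independent and uniform. Then

$$\Delta(\hat\pi)=\frac\epsilon{|S|}\sum_s\big(1-\hat\pi(a_s\mid s)\big).$$

Fix $s$ and the good actions of the other states. Compare with the game in which $s$ has no good action. The objective is chosen before the state is drawn, so $j_0$ is observed at $s$ at most $k'/|S|$ times in expectation. The chain rule, Pinsker's inequality and Jensen's inequality give, after averaging over $a_s$,

$$\mathbf E\,\hat\pi(a_s\mid s)\le\frac1{|A|}+\sqrt{\frac{\epsilon^2k'}{2|S||A|}}\le\frac34.$$

So some game has $\mathbf E\,\Delta(\hat\pi)\ge\frac1{16}\sqrt{|S||A|/k'}$. We can always take $k'=k$. For a fixed schedule, some $j_0$ allows $k'=k/J$. This proves the second assertion.

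*The term $J$.* Run the learner on the game in which all means are zero. Some objective $j_0$ is observed at most $k/J$ times in expectation. Some action $a_0$ has $\mathbf E\,|S|^{-1}\sum_s\hat\pi(a_0\mid s)\le1/2$.

Change $R(s,a,j_0)$ to $-\epsilon$ for all $s$ and all $a\ne a_0$, where $\epsilon=\frac14\sqrt{J/k}$. The relative entropy between the two experiments is at most $1/16$. By Pinsker's inequality, the expectation above is at most $3/4$ in the new game. That game has value $0$, so $\mathbf E\,\Delta(\hat\pi)\ge\epsilon/4=\frac1{16}\sqrt{J/k}$.

The larger of the two bounds is at least $\frac1{32}\sqrt{D/k}$. ∎
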